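# The Minimax Age of Gossip Under Single-Node Timestomping

Claude

*Autonomous unpublished manuscript*

**Abstract.** A node that falsifies timestamps can drive the age of honest nodes to order $n$ in both the fully connected gossip network and the ring. We ask how much of this damage can be avoided by choosing the network, with the gossip protocol unchanged. The designer picks the Poisson rates of all directed links, including those from the source, subject to a unit sending budget at the source and at each of the $n$ nodes. An adversary then infects one node. It can rewrite that node's timestamps to any value up to the current time, but cannot refuse source updates. We prove that the smallest expected age that can be guaranteed to every honest node is $\exp((1+o(1))(\ln n)^{1/3})$. An explicit layered network achieves this against every such adversary, and no network does better even against an oblivious one. We also show that uniform source rates force an age of at least $2\sqrt n-2$, and that with designed source rates the age averaged over nodes can be held to $O(\log n)$.

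## I. Introduction

In timestamp based gossip, a node that is offered a packet keeps it if it is marked as newer than its own. In a fully connected network of $n$ nodes, this rule gives every node an expected age of information of $O(\log n)$ [1]. The rule depends on truthful timestamps. Kaswan and Ulukus [2] introduced a *timestomping* adversary, who rewrites the timestamps at one infected node, and showed that it raises the age of every other node to order $n$. They observed that the connectivity which spreads fresh packets spreads falsified ones equally well.

Prior work on this attack in gossip networks takes the network as given. The closest is [3], which shows that in a unidirectional ring most nodes keep age $O(\sqrt n)$, while the nodes just downstream of the infected node have age of order $n$. Thus, in both networks some honest node does no better, in order, than with no gossip at all. Without an adversary, [4] tunes the source rates by Bayesian optimization to reduce the age of the worst node, and [5] identifies age with a first passage percolation distance. Byzantine diffusion protocols such as [6] tolerate faulty nodes by changing the acceptance rule.

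In this paper, we keep the acceptance rule and the sending budgets of [2], and ask which network best protects *every* honest node from one infected node. We allow one-way links and unequal source rates. We show that the optimal guarantee is $\exp((1+o(1))(\ln n)^{1/3})$, which is below every positive power of $n$ and above every power of $\log n$. The lower bound uses only the oblivious attack of [2]. The upper bound holds even if the adversary reads all packets and knows all transmission times.

The exponent has an informal explanation. Suppose the target age is $e^w$. A node that the source rarely updates becomes very stale when infected, so no other node may depend on it often. The routes into a node must therefore branch, yet they may involve only about $e^w$ nodes in total. This permits about $2w$ hops while the age of a packet grows by a factor $e$. A hop at time scale $e^u$ multiplies the number of reachable nodes by about $e^u$. Hence $\ln n\approx\int_0^w 2wu\,du=w^3$.

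We use the time reversal of [5]. The construction is guided by the classical first-birth speed of branching processes [7], and by work on branching fronts with a population cutoff [8] or a varying environment [9]. No result of [7]–[9] is needed in the proofs.

## II. System Model and Percolation Characterization

There is a source, labeled $0$, and nodes $\mathcal N=\{1,\dots,n\}$, $n\ge2$. Sender $i$ transmits to node $j$ according to a Poisson process of rate $\lambda_{ij}\ge0$, independently across links. A *network* is any choice of rates with
$$\sum_{j\in\mathcal N}\lambda_{ij}\le1,\qquad i\in\{0\}\cup\mathcal N. \tag{1}$$
A budget of $\lambda$ in place of $1$ divides all ages by $\lambda$. We write $s_j=\lambda_{0j}$.

Each node stores one packet, initially generated and stamped at time $0$. The source sends newly generated packets with true stamps, and every node accepts them. One node $a$ is *infected* and the others are *regular*. A regular node forwards stamps unchanged, and accepts a gossip packet if its stamp exceeds the stored one. The adversary decides which incoming gossip packets $a$ accepts, and gives any stamp in $[0,t]$ to a packet leaving $a$ at time $t$. Its decisions may depend on all the Poisson processes. The *blocking attack*, which is the case $p=1$ of [2], rejects all incoming gossip and stamps all outgoing packets with the current time.

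Let $X_i(t)$ be the time since the packet held by $i$ was actually generated, and let $v_i=\limsup_{t\to\infty}\mathbb E[X_i(t)]$.

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for all large $n$.*

*(a) Every network has nodes $a\ne i$ such that the blocking attack at $a$ gives*
$$v_i\ge\exp\big((\ln n)^{1/3}-C\ln\ln n\big).$$

*(b) There is a network in which, for every infected node $a$, every adversary and every $i\ne a$,*
$$v_i\le\exp\big((\ln n)^{1/3}+C(\ln n)^{2/9}\big).$$

Extend the Poisson processes to negative times. The *search* from node $i$ at time $t$ runs backward in time. Initially only $i$ is discovered, and a sender is discovered when it transmits to a discovered node.

For each link from $x$ to $y$, place a directed edge $(y,x)$ with an independent exponential weight $\xi_{yx}$ of rate $\lambda_{xy}$. Let $d$ be the resulting shortest path distance. The discovery times are jointly distributed as the distances $d(i,\cdot)$. This is the coupling in [5, proof of Lemma 3], in which $\xi_{yx}$ is the backward delay from the discovery of $y$ to the next transmission from $x$ to $y$. Paths below are self-avoiding and follow these reversed edges. Shortest paths, or geodesics, are almost surely unique.

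Let $\tau_i=d(i,0)$, and let $K_i$ be the number of nodes discovered before the source, including $i$.

**Lemma 1.** *Under the blocking attack at $a\ne i$, we have $v_i\ge\mathbb E[\tau_i]$ and, with $0/0=0$,*
$$v_i=\mathbb E\big[\min\{\tau_i,d(i,a)\}\big]+\frac{\mathbb P(d(i,a)<\tau_i)}{s_a}. \tag{2}$$

*Proof.* Every packet other than an initial one reaches $i$ by a chain of transmissions from the source. Hence $X_i(t)\ge\min\{t,\tau_i\}$.

Both the source and $a$ stamp packets with their departure times. So $i$ holds the packet of whichever the search discovers first, provided it departed after time $0$. If this is $a$, the packet dates from the preceding source update of $a$, which adds an independent exponential time of rate $s_a$. Thus $X_i(t)$ is the resulting sum truncated at $t$. Letting $t\to\infty$ gives both claims. ∎

By (1), for each $z$ and $k$, the products of rates along all $k$-edge paths ending at $z$ satisfy
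$$\sum_{\gamma}\prod_{e\in\gamma}\lambda_e\le1. \tag{3}$$
A given $k$-edge path has weight at most $t$ with probability at most $(t^k/k!)\prod_e\lambda_e$. So the expected number of paths to the source of weight at most $t$, counting the empty path, is at most $e^t$.

## III. Age Lower Bound for Arbitrary Networks

Suppose the blocking attack gives $v_i\le W$ for all $a\ne i$, and put $w=\ln W$. Increasing $W$ preserves this assumption, so we take $W$ larger than a suitable absolute constant. We will show that $\ln n\le w^3+O(w^2\ln w)$.

### A. Constraints Imposed by the Attack

Lemma 1 gives $\mathbb P(d(i,a)<\tau_i)\le Ws_a$. We claim that
$$\mathbb E[\tau_i]\le W,\qquad \mathbb E[K_i]\le W+1,\qquad \lambda_{ai}\le7Ws_a. \tag{4}$$
The first bound is in Lemma 1, and the second follows by summing over $a$. For the third, $d(i,a)<\tau_i$ holds whenever $\xi_{ia}\le1/4$ and no path from $i$ to the source that avoids this edge has weight at most $1/4$. These two events are independent. Since $\lambda_{ai}\le1$,
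$$Ws_a\ge(1-e^{-\lambda_{ai}/4})(2-e^{1/4})\ge\lambda_{ai}/7 .$$

Call a node $x\in\mathcal N$ *heavy* if $s_x>W^{-8}$, and *light* otherwise. There are at most $W^8$ heavy nodes. By (4), every edge $(y,x)$ with $x$ light has rate at most $7W^{-7}$.

A *collision* in the search from $i$ is an edge $(y,x)$ with $x$ light and
$$d(i,x)<d(i,y)+\xi_{yx}\le\tau_i .$$
Let $\mathcal E_i$ be the event that $\tau_i\le wW$ and there is no collision. While at most $W^2$ nodes are discovered, collisions occur at rate at most $7W^{-3}$. By (4) and Markov's inequality,
$$\mathbb P(\mathcal E_i^c)\le\frac1w+\frac{W+1}{W^2}+\frac{7w}{W^2}\le\frac2w. \tag{5}$$

### B. Slowing Down the Geodesic

Let $i=x_0,x_1,\dots$ be the geodesic from $i$ to the source, and let $R_j=d(x_j,0)$. Let $m\ge0$ be the first index for which $x_m$ is heavy or $R_m<1$. The latter case includes the source. Define
$$g(z)=z\,\mathbf 1\{0\le z<1\},\qquad S(u)=\sum_{j<m}g(u-\ln R_j).$$
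Thus $S(u)$ is a weighted count of the hops made at time scale $e^u$.

**Lemma 2.** *For every $i$ and $u$, $\ \mathbb E[S(u)\mid\mathcal E_i]\le w+2$.*

*Proof.* Let $q$ be the largest $j<m$ with $R_j>e^{u-1}$, or $q=0$ if there is none. For $R>e^{u-1}$, set
$$\psi(R)=\begin{cases}e^u(1+\ln R-u),&R\le e^u,\\ R,&R\ge e^u.\end{cases}$$
Then $0<\psi(R)\le R$ and $\ln\psi'(R)=g(u-\ln R)\ge0$. With $J=\prod_{j<q}\psi'(R_j)$, we have $S(u)\le1+\ln J$.

Fix a path $\gamma$ from $i$ with at least one edge. Let $\mathcal E_\gamma$ be the event that $\mathcal E_i$ holds and $(x_0,\dots,x_q)=\gamma$. On this event, change the weight of each edge $(x_j,x_{j+1})$ of $\gamma$ from $R_j-R_{j+1}$ to $\psi(R_j)-\psi(R_{j+1})$. Keep all other weights, and let $\mathcal E'_\gamma$ be the image of $\mathcal E_\gamma$. No weight decreases, and the new weight of $\gamma$ is
$$\psi(R_0)-\psi(R_q)<\tau_i\le wW, \tag{6}$$
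where $\tau_i$ refers to the original weights.

On $\mathcal E_\gamma$, $R_q$ is the distance from $x_q$ to the source with the edges of $\gamma$ deleted. It is therefore determined by the other weights. Given those, the change is an injective $C^1$ map of the weights of $\gamma$. In the coordinates $R_0,\dots,R_{q-1}$ it acts separately on each coordinate, so its Jacobian is $J$. All nodes of $\gamma$ are light, so by (6) the joint density is multiplied by at least $\exp(-7W^{-7}wW)\ge1/2$. Hence
$$\mathbb P(\mathcal E'_\gamma)\ge\tfrac12\,\mathbb E[J\mathbf 1_{\mathcal E_\gamma}]. \tag{7}$$

We next check that $\gamma$ is still the geodesic to $x_q$ after the change. Otherwise another path to $x_q$ has new weight at most that of $\gamma$. By (6), its original weight is less than $\tau_i$. Trace this path back from $x_q$ until it first differs from $\gamma$. We find an edge that enters a light node of $\gamma$ and is not the last edge of the original geodesic to that node. This edge is a collision for the original weights, contrary to $\mathcal E_i$.

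The distance to the source has not decreased. So on $\mathcal E'_\gamma$, the path $\gamma$ is the geodesic to a node discovered before the source. Exactly $K_i-1$ nonempty paths have this property, and thus $\sum_\gamma\mathbb P(\mathcal E'_\gamma)\le W$ by (4). Summing (7), and using $J=1$ when $q=0$, gives $\mathbb E[J\mathbf 1_{\mathcal E_i}]\le2W+1$. Jensen's inequality and (5) now yield
$$\mathbb E[S(u)\mid\mathcal E_i]\le1+\ln\frac{2W+1}{1-2/w}\le w+2. \qquad ∎$$

### C. Proof of Theorem 1(a)

Let
$$\chi(x)=\frac{\mathbf 1\{x\le wW\}}{3w\max\{1,x\}},\qquad Z_i=\mathbf 1_{\mathcal E_i}\prod_{j<m}\chi(R_j-R_{j+1}).$$
Since $\int_0^\infty\chi\le1/2$, every edge satisfies $\mathbb E[\chi(\xi_e)]\le\lambda_e/2$.

The path $(x_0,\dots,x_m)$ either ends at a heavy node, or continues to the source along a possibly empty path of weight less than $1$ that uses different edges. Summing over all such paths, and using (3) and independence,
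$$\sum_i\mathbb E[Z_i]\le(W^8+e)\sum_{k\ge0}2^{-k}\le3W^8.$$
Choose $i$ with $\mathbb E[Z_i]\le3W^8/n$, and put $c=\ln(3w)$. For $j<m$ we have $\max\{1,R_j-R_{j+1}\}\le R_j$. By Jensen's inequality and (5),
$$\mathbb E\Big[\sum_{j<m}(\ln R_j+c)\,\Big|\,\mathcal E_i\Big]\ge\mathbb E[-\ln Z_i\mid\mathcal E_i]\ge\ln n-9w. \tag{8}$$

Let $U=w+\ln w+1$. On $\mathcal E_i$, each $z=\ln R_j$ with $j<m$ lies in $[0,U-1]$, and so
$$\int_0^U(u+c)\,g(u-z)\,du=\frac{z+c}{2}+\frac13 .$$
The sum in (8) is therefore at most $2\int_0^U(u+c)S(u)\,du$. By Lemma 2,
$$\ln n\le9w+(w+2)(U^2+2cU)=w^3+O(w^2\ln w).$$
This gives $w\ge(\ln n)^{1/3}-O(\ln\ln n)$, as claimed. ∎

## IV. Age Scaling in a Layered Network

Throughout this section $n$ is large. We have not optimized the lower order terms.

### A. Construction

Let $b$ be the least integer with $b^9\ge8\ln n$, and set
$$h=b^3,\qquad L=\lceil h^2/2\rceil,\qquad n_0=\lceil e^{8b^2}\rceil,$$
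$$y_j=hn_0e^{j/h},\qquad \mu_j=\frac{h}{e\,y_j},\qquad n_j=\lfloor n_{j-1}/\mu_j\rfloor\quad(j\ge1).$$
Fill layers $0,1,2,\dots$ in order, with $n_j$ nodes in layer $j$, until all $n$ nodes are placed. Only the last layer can be incomplete. Since $n_j\ge e^{j/h}n_{j-1}$, we have $\ln n_L\ge L^2/(2h)\ge h^3/8\ge\ln n$. So no layer beyond $L$ is used.

Every node of layer $j-1$ sends to every node of layer $j$ at rate $\mu_j/n_{j-1}$, and there are no other gossip links. The source updates each node of layer $0$ at rate $\mu_0=1/(en_0)$. It also divides a rate $1/(2L)$ equally among the nodes of each other layer. Then (1) holds, and a node $x$ in layer $j$ has
$$1/s_x\le2L\min\{n_j,n\}. \tag{9}$$

### B. Reduction to a Search Among Regular Nodes

Fix an infected node $a$ in layer $k$ and a regular node $i$ in layer $\ell$. Run the search from $i$ at time $t$ with $a$ deleted. Let $D$ be the backward time at which it discovers the source. Let $\mathcal R$ be the event that $a$ transmits to a discovered node before backward time $D$. This event is empty unless $k<\ell$.

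**Lemma 3.** *For every adversary,*
$$\mathbb E[X_i(t)]\le\mathbb E[D]+2Ln_k(2+\ln n)\,\mathbb P(\mathcal R). \tag{10}$$

*Proof.* From time $t-D$, go back to the preceding source update of $a$. If $k\ge1$, continue back until every node of layer $k-1$ has had a source update. Let $Y$ be the total duration of these steps. By the strong Markov property in reversed time, $Y$ is independent of $\mathcal R$. By (9) and the mean of a maximum of exponentials, $\mathbb E[Y]\le2Ln_k(2+\ln n)$.

It remains to show that $X_i(t)\le D+Y\mathbf 1_{\mathcal R}$. We may assume that the right side is less than $t$. Stamps at regular nodes never decrease, so the stamp at $i$ is at least $t-D$. Trace the packet of $i$ back through regular nodes, along which its stamp is unchanged. If it came from the source, its age is at most $D$.

Otherwise it left $a$ no earlier than its stamp, and hence no earlier than $t-D$. In this case $\mathcal R$ holds. Node $a$ obtained the packet at or after the source update found above, either from the source or from layer $k-1$. That layer cannot be reached from $a$, so its stamps are true and nondecreasing. The packet was therefore generated no earlier than $t-D-Y$. ∎

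Now let the search continue indefinitely. Let $N_j(x)$ be the number of nodes of layer $j$ discovered by backward time $x$, so that $N_\ell\equiv1$. Let $N_{-1}(x)$ count the source transmissions to discovered nodes of layer $0$. Let $T$ be its first jump time, so that $D\le T$. For $0\le j\le\ell$, the process $N_{j-1}$ jumps at a rate between
$$\mu_jN_j\Big(1-\frac{N_{j-1}+1}{n_0}\Big)\qquad\text{and}\qquad\mu_jN_j .$$

Set $\eta=h^{-2}$, $\Lambda=h^6$, $A=\lceil e^{6b^2}\rceil$ and $M=e^{7b^2}$. Let $\sigma_j$ be the first time at which $N_j=A$. Let $\mathcal F$ be the event that
$$N_{j-1}(x)\ge\min\Big\{M,\ (1-2\eta)\mu_j\int_0^xN_j-\Lambda\Big\}\qquad(0\le j\le\ell,\ x\ge0), \tag{11}$$
$$N_j(x)\le2A+(1+\eta)\mu_{j+1}\int_{\sigma_j}^xN_{j+1}\qquad(0\le j<\ell,\ x\ge\sigma_j). \tag{12}$$

For a counting process $N$ with integrated rate $I$, the process $\exp(\theta N-(e^\theta-1)I)$ is a supermartingale. Take $\theta=\pm\eta$ and apply the maximal inequality. Each of the bounds $N\ge(1-\eta)I-\Lambda$ and $N\le(1+\eta)I+\Lambda$ then holds at all times, except with probability $e^{-\eta\Lambda}$. The first gives (11), because $(M+1)/n_0\le\eta$. The second, applied from the stopping time $\sigma_j$, gives (12). Hence
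$$\mathbb P(\mathcal F^c)\le2(L+1)e^{-h^4}. \tag{13}$$
The next two lemmas are deterministic consequences of (11) and (12).

### C. Speed of the Search

**Lemma 4.** *On $\mathcal F$, $\ T\le\sigma_j+y_j$ for all $0\le j\le\ell$, and $T\le Ay_L$.*

*Proof.* Suppose $N_{j'}(x_0)\ge P$ for some $0<P\le A$. Put $\mu=(1-2\eta)\mu_{j'}$ and
$$Q_r(x)=P\frac{(\mu x)^r}{r!}-\Lambda\sum_{q<r}\frac{(\mu x)^q}{q!}.$$
Then $Q_0=P$ and $Q_r(x)=\mu\int_0^xQ_{r-1}-\Lambda$. Also $Q_r(x)\le M$ when $\mu x\le b^2/2$. The rates $\mu_j$ increase as $j$ decreases, so induction on $r$ in (11) gives
$$N_{j'-r}(x_0+x)\ge Q_r(x)\ge P\frac{(\mu x)^r}{r!}-e^{b^2} \tag{14}$$
for $r\le j'+1$ and $\mu x\le b^2/2$.

Start from layer $j$ at time $\sigma_j<\infty$, and apply (14) in blocks of $b^2$ layers. Block $\nu=0,1,\dots$ starts at layer $j'=j-\nu b^2$ and lasts $x=\rho_\nu y_{j'}/b$. Here $\rho_\nu=1/3$ for $\nu\le2$, and $\rho_\nu=1+1/b$ afterward. The first three blocks thus spend population to gain time. Define
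$$P_\nu=A\,4^{-b^2\min\{\nu,3\}}\ge2e^{b^2}.$$
In block $\nu$ we have $\mu x=(1-2\eta)\rho_\nu b^2/e\le b^2/2$. Using $r!\le e\sqrt r\,(r/e)^r$, for large $b$,
$$\frac{(\mu x)^{b^2}}{(b^2)!}\ge\frac{((1-2\eta)\rho_\nu)^{b^2}}{eb}\ge\frac{2P_{\nu+1}}{P_\nu}.$$
By (14), a full block that starts with at least $P_\nu$ nodes ends with at least $P_{\nu+1}$ nodes.

The last block reaches index $-1$ after some $r\le b^2$ steps. The sequence $(\mu x)^r/r!$ is log-concave and equals $1$ at $r=0$. It is therefore at least $P_{\nu+1}/P_\nu$ for all $r\le b^2$, and this block ends with $N_{-1}\ge P_{\nu+1}-e^{b^2}\ge1$.

Since $y_{j'}=y_je^{-\nu/b}$, the blocks together last at most
$$y_j\Big(\frac1b+\frac{(1+1/b)\,e^{-3/b}}{b\,(1-e^{-1/b})}\Big)=y_j\Big(1-\frac1{2b}+O(b^{-2})\Big)\le y_j .$$
This proves the first claim.

For the second, $N_\ell\equiv1$ and (11) give $N_{\ell-1}(4A/\mu_\ell)\ge A$. Thus $T\le4A/\mu_\ell+y_L\le Ay_L$. ∎

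### D. Size of the Search

**Lemma 5.** *On $\mathcal F$, $\ N_j(T)\le6A(L+1)e^{h/2}$ for all $0\le j\le\ell$.*

*Proof.* Put $\phi_j(x)=N_j(T-x)$, with value $0$ for $x>T$. Lemma 4 gives $\sigma_j\ge T-y_j$, and $N_j<A$ before $\sigma_j$. So (12) implies
$$\phi_j(x)\le2A+(1+\eta)\mu_{j+1}\int_x^{y_j}\phi_{j+1}\qquad(j<\ell,\ 0\le x\le y_j).$$
Iterate this up to layer $\ell$, where $\phi_\ell\le1$. Rescale the integration variables by $y_j$, and use $(1+\eta)^L\le e$. This gives $\phi_j(0)\le6A\sum_{r=0}^{L}V_r$, where $V_0=1$ and
$$V_r=\prod_{q=1}^r\big(he^{-1-q/h}\big)\cdot\operatorname{vol}\big\{0<x_1<\dots<x_r:\ x_q\le e^{q/h}\text{ for all }q\big\}.$$
It suffices to show that $V_r\le e^{h/2}$.

*Case 1: $1\le r\le h$.* The volume is at most $e^{r^2/h}/r!\le e^{r^2/h}(e/r)^r$. With $\alpha=r/h$,
$$\ln V_r\le h\big(\alpha^2/2-\alpha\ln\alpha\big)\le h/2 .$$
The last step holds because the function in parentheses has derivative $\alpha-1-\ln\alpha\ge0$.

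*Case 2: $r>h$.* Let $\theta_q=he^{-\max\{q,h\}/h}$ and $x_0=0$. On the region of integration,
$$\sum_{q=1}^r\theta_q(x_q-x_{q-1})=\sum_{q=h}^{r-1}(\theta_q-\theta_{q+1})x_q+\theta_rx_r\le(r-h)+h=r.$$
The indicator of the region is thus at most $\exp(r-\sum_q\theta_q(x_q-x_{q-1}))$. Integrating over all positive increments bounds the volume by $e^r/\prod_q\theta_q$. Hence $\ln V_r\le\sum_{q\le h}(h-q)/h\le h/2$. ∎

### E. Proof of Theorem 1(b)

Suppose $k<\ell$. The transmissions of $a$ are independent of the search among regular nodes, so
$$\mathbb P(\mathcal R\mid\text{search})\le\frac{\mu_{k+1}}{n_k}\int_0^TN_{k+1}.$$
On $\mathcal F$, Lemma 4 gives $N_{k+1}<A$ before time $T-y_{k+1}$. Lemmas 4 and 5 then give
$$\mu_{k+1}\int_0^TN_{k+1}\le\mu_{k+1}AT+\mu_{k+1}y_{k+1}N_{k+1}(T)\le B,$$
where $B=A^2y_L+6hA(L+1)e^{h/2}$. Thus $n_k\mathbb P(\mathcal R)\le B+n\mathbb P(\mathcal F^c)$. This holds trivially when $k\ge\ell$.

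Next, $D$ is at most the time back to the last source update of $i$. This time is exponential with mean at most $2Ln$. By Lemma 4 and the Cauchy–Schwarz inequality,
$$\mathbb E[D]\le Ay_L+3Ln\,\mathbb P(\mathcal F^c)^{1/2}.$$
Since $n\le e^{h^3/8}$, (13) makes the contribution of $\mathcal F^c$ to (10) tend to zero. Finally, $y_L=e^{h/2+O(b^2)}$, so
$$v_i\le Ay_L+2L(2+\ln n)B+o(1)=e^{h/2+O(b^2)}.$$
The choice of $b$ gives $h/2=(\ln n)^{1/3}+O(b^2)$ and $b^2=O((\ln n)^{2/9})$. ∎

## V. Uniform Source Rates and Average Age

Theorem 1 lets the designer choose the source rates, and it requires a guarantee for every regular node. Both features affect the answer. First, with the uniform source of [2], [3], no choice of gossip rates achieves subpolynomial age, even on average.

**Proposition 1.** *If $s_j=1/n$ for all $j$, then the blocking attack at some node $a$ gives $\frac1n\sum_{i\ne a}v_i\ge2\sqrt n-2$.*

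*Proof.* A search with $k$ discovered nodes finds the source at rate $k/n$. The expected time it spends at size $k$ before $\tau_i$ is therefore $(n/k)\mathbb P(K_i=k)$. It follows that
$$\sum_{a\ne i}\mathbb E\big[\min\{\tau_i,d(i,a)\}\big]=\sum_k(n-k)\frac nk\,\mathbb P(K_i=k)=n\,\mathbb E\Big[\frac n{K_i}-1\Big].$$
The second terms of (2) sum to $n\,\mathbb E[K_i-1]$. So the sum of (2) over $a\ne i$ is $n\,\mathbb E[n/K_i+K_i-2]\ge n(2\sqrt n-2)$. Summing over $i$ and choosing the best $a$ proves the claim. ∎

Second, with designed source rates, the average alone can be kept logarithmic.

**Proposition 2.** *Let $H=\lceil\log_2(n+1)\rceil$. There is a network in which $\frac1n\sum_{i\ne a}v_i\le8H$ for every infected node $a$ and every adversary.*

*Proof.* Use a binary tree with $H$ levels, in which each parent sends to each child at rate $1/2$. Let $m_j$ be the size of the subtree rooted at $j$, and set $s_j=m_j/(Hn)$. Since $\sum_jm_j\le Hn$, (1) holds.

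A regular node with no infected ancestor has expected age at most $3H$. Indeed, each tree link contributes a mean delay of $2$, and the source link of the root contributes $H$.

Otherwise, let $c$ be the child of $a$ whose subtree contains $i$. Go backward in time along the tree links from $i$ to $c$, and then to a source update of $c$. Continue to a source update of $a$. If $a$ has a parent, continue along the tree from that parent to the source. As in Lemma 3, the total duration bounds $X_i(t)$, so $v_i\le5H+1/s_c+1/s_a$.

Each of $a$ and its at most two children has $m_j/s_j=Hn$. The last two terms therefore sum over $i$ to at most $3Hn$. ∎

## VI. Conclusion

We determined how well the choice of Poisson rates can protect timestamp based gossip from one timestomping node. Under unit sending budgets, the best guarantee for every regular node is $\exp((1+o(1))(\ln n)^{1/3})$, compared with order $n$ in the fully connected network and the ring. Unequal source rates are necessary for this improvement. The remaining superlogarithmic age is the cost of protecting every node, since the average can be kept at $O(\log n)$. Our constructions use one-way links, and we have not determined the optimum for symmetric gossip rates or for several infected nodes.
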